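\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\title{\LARGE \bf How much influence can edge modifications remove?\\
A $0$--$\theta$--$1$ law for strongly connected Friedkin-Johnsen networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Friedkin-Johnsen (FJ) model on an arbitrary strongly connected network with two or more stubborn agents. An edge modification redirects a fraction of one edge's weight to another edge entering the same agent. For any family of modifications whose fractions total at most $\theta\in(0,1)$, we determine the worst-case fraction of its influence centrality that a given group of stubborn agents loses, over all edge weights and degrees of stubbornness. It is always exactly $0$, $\theta$ or $1$, and we characterise each case by the topology. This extends the sufficient condition for redundant modifications of Shrinate and Tripathy to an exact quantitative law. The law also captures interactions: a redundant modification can raise the worst-case loss of another from $\theta$ to $1$. Recognising total loss is NP-complete in general, while the case can be found in polynomial time if every edge is reciprocated.
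\end{abstract}

\section{INTRODUCTION}

A platform that recommends a new account to a user takes some attention away from the accounts that the user already follows. When several parties compete for public opinion, such adjustments move influence between them. The platform may know who follows whom, but it seldom knows how strongly people trust each other. It is therefore useful to know what the topology alone guarantees.

The FJ model \cite{FJ} is a standard setting for this question. Its final opinions are averages of the initial opinions of the \textit{stubborn agents}, and \textit{influence centrality} \cite{Friedkin} measures the share of each. Shrinate and Tripathy \cite{ST} proved that certain edge modifications leave these shares unchanged for all weights, and that certain others move them in a known direction. Their conditions are sufficient ones. They concern one modification, two stubborn agents, and networks in which a single node meets every loop other than the self-loops.

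\textit{Relevant literature:} The weight-independent approach to two-way competition is continued in \cite{ST2}. Since influence is an absorption probability of a random walk \cite{Ghaderi,Gionis}, results on Markov chains also apply. The closest is due to Le Roux and P\'erez \cite{LP}. They characterise when one state is at least as likely as another to reach a target for all transition probabilities, and prove that deciding this is coNP-complete. Such comparisons give the \textit{direction} of the effect of a modification, but not its magnitude.

Magnitudes are the subject of perturbation theory. The bounds in \cite{Thiede,Como} involve hitting probabilities or mixing times, so they depend on the weights. Weight-independent bounds are known in terms of the relative changes of existing transitions \cite{OC,Owen}; see \cite{Fancher} for recent topological bounds on linear response. These do not cover the creation of an edge, which is an infinite relative change.

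In this work, we find the exact worst-case magnitude in every strongly connected network, for any number of competing stubborn agents and simultaneous modifications. The contributions are the following:
\begin{itemize}
\item We identify a structure, called an \textit{echo chamber}, without which modifications of total size $\theta$ remove at most a fraction $\theta$ of a group's influence. The bound does not depend on the weights or on the number of agents or modifications.
\item We show that this bound is sharp in \textit{every} such instance in which a loss is possible at all. With an echo chamber, arbitrarily small modifications remove almost all influence for suitable weights and stubbornness.
\item We prove that detecting an echo chamber is NP-complete, and that it takes polynomial time when all edges are reciprocated.
\end{itemize}
The criterion for zero loss is included to complete the classification. It is essentially a translation of the comparison in \cite{LP}, and we do not claim it as new.

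Sec. \ref{sec:pre} fixes the notation and Sec. \ref{sec:ps} states the problem. Sec. \ref{sec:walk} introduces the random walks and the topological conditions. The results are in Sec. \ref{sec:main}, followed by an example in Sec. \ref{sec:ex} and conclusions in Sec. \ref{sec:con}. The theorems are proved in the appendices.

\section{Preliminaries}
\label{sec:pre}
\subsection{Graph Preliminaries}
Let $\G=(\mathcal{V},\mathcal{E})$ be a strongly connected directed network on $n$ agents, possibly with self-loops. The edge $(j,i)$ carries information from $j$ to $i$. A \textit{path} has no repeated nodes and may consist of a single node. A \textit{loop} is a directed cycle. Paths are \textit{disjoint} if they share no node, including their ends. The subgraph induced by $U\subseteq\mathcal{V}$ is $\G[U]$.

\subsection{FJ model}
Fix a set $\mathcal{S}\subseteq\mathcal{V}$ of at least two stubborn agents. The \textit{parameters} of the model are a row-stochastic matrix $W$, with $w_{ij}>0$ exactly when $(j,i)\in\mathcal{E}$, and a diagonal matrix $\beta$, with $\beta_i\in(0,1)$ on $\mathcal{S}$ and $\beta_i=0$ elsewhere. The opinions obey
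\begin{align}
\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0).
\end{align}
They converge to $P\mathbf{x}(0)$, where $P=(I-(I-\beta)W)^{-1}\beta$ is row-stochastic \cite{FJ}.

\section{Problem Statement}
\label{sec:ps}
The influence centrality vector is $\mathbf{c}=P^{\top}\mathbf{1}/n$. A \textit{camp} is a nonempty proper subset $T$ of $\mathcal{S}$, for instance a single stubborn agent. Its influence is $c_T=\sum_{s\in T}c_s>0$. The members of $\mathcal{S}\setminus T$ are its \textit{rivals}.

\subsection{Families of edge modifications}
We use the operation of \cite{ST} and record its size.

\begin{definition}
An \textit{edge modification} is a triple $f=(a,b,d)$ of distinct agents with $(d,b)\in\mathcal{E}$. Applied with \textit{size} $\theta_f\geq0$, it moves the weight $\theta_fw_{bd}$ from $(d,b)$ to $(a,b)$, creating the latter edge if necessary.
\end{definition}

Let $\F$ be any family of modifications, applied simultaneously. We call the edges $(d,b)$ occurring in $\F$ the \textit{weakened edges}. For such an edge $e$, let $\Theta_e$ be the sum of the sizes of the modifications that weaken it. We require $\Theta_e<1$, so no edge disappears. A hat marks the quantities of the modified network.

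\subsection{Primary objective}
Given $\G$, $\mathcal{S}$, $T$, $\F$ and a budget $\theta\in(0,1)$, we seek the \textit{worst-case loss}
\begin{align}
\ell(\theta)=\sup\ \frac{c_T-\hat c_T}{c_T},
\end{align}
where the supremum is over all parameters $(W,\beta)$ and all sizes with $\sum_f\theta_f\leq\theta$. Gains of $T$ are losses of the camp $\mathcal{S}\setminus T$, so they need no separate treatment.

\section{Influence and random walks}
\label{sec:walk}
\subsection{The original and the modified walk}
We adapt the random-walk interpretation of \cite{Ghaderi,Gionis}. The digraph $\D$ has a node for each agent, an absorbing \textit{source} $S_s$ for each $s\in\mathcal{S}$, and a \textit{relay} $r_e$ for each weakened edge $e$. Its arcs run against the flow of information:
\begin{itemize}
\item $s\to S_s$ has probability $\beta_s$, for $s\in\mathcal{S}$;
\item $i\to j$ has probability $(1-\beta_i)w_{ij}$, for each edge $(j,i)$ that is not weakened;
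\item $b\to r_e$ has probability $(1-\beta_b)w_{bd}$ and $r_e\to d$ has probability $1-\Theta_e$, for each weakened edge $e=(d,b)$;
\item $r_{(d,b)}\to a$ has probability $\theta_f$, for each $f=(a,b,d)\in\F$.
\end{itemize}
Arcs of the last kind are \textit{new}, and the others are \textit{old}. An \textit{old path} uses only old arcs. These probabilities define the \textit{modified walk}, and setting all sizes to zero gives the \textit{original walk}. The two walks differ only at the relays.

Let $y(v)$ and $\hat y(v)$ be the probabilities that the original and the modified walk from $v$ end at a source of $T$. After eliminating the relays, the first-step equations for $y$ read $\mathbf{y}=(I-\beta)W\mathbf{y}+\beta\mathbf{1}_T$, where $\mathbf{1}_T$ is the indicator of $T$. Hence
\begin{align}
\label{eq:rep}
y(i)=\sum_{s\in T}P_{is},\qquad c_T=\frac1n\sum_{i\in\mathcal{V}}y(i),
\end{align}
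and the same holds with hats. Also, $y(r_{(d,b)})=y(d)$.

\subsection{Splits and echo chambers}
The next three definitions refer to $\G$ and involve no weights.

\begin{definition}
A \textit{split} for $(a,b,d)\in\F$ is a set $U\subseteq\mathcal{V}$ containing $d$ such that
\begin{enumerate}
\item every node of $U$ is reached from a member of $T$ by a path in $\G[U]$, and
\item $a$ is reached from a rival by a path in $\G[\mathcal{V}\setminus U]$.
\end{enumerate}
\end{definition}

Thus a split exists exactly when there are disjoint paths from $T$ to $d$ and from a rival to $a$.

\begin{definition}
\label{def:rec}
For $U\subseteq\mathcal{V}$, start with $\G[U]$ and repeat the following step until nothing changes. If $(a,b,d)\in\F$, $a\in U$, and $(d,b)$ lies on a loop of the current graph, add the edge $(a,b)$. Call the result $\G_U^+$. A weakened edge is \textit{recurrent in $U$} if it lies on a loop of $\G_U^+$.
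\end{definition}

Adding edges destroys no loop. So $\G_U^+$ does not depend on the order of the steps, and an edge recurrent in $U$ is recurrent in every superset of $U$.

\begin{definition}
An \textit{echo chamber} for $(a,b,d)\in\F$ is a split $U$ for it in which $(d,b)$ is recurrent.
\end{definition}

When $\F$ has one member, an echo chamber is just a split that contains a loop through $(d,b)$. For larger families, this loop may use edges created by other modifications, but only those admitted by Definition \ref{def:rec}.

\section{Impact of edge modifications on influence}
\label{sec:main}

\begin{thm}
\label{thm:main}
Let $\G$ be strongly connected, $T$ a camp, $\F$ a family of edge modifications and $\theta\in(0,1)$.
\begin{enumerate}
\item If no member of $\F$ has a split, then $\ell(\theta)=0$.
\item If some member has a split but none has an echo chamber, then $\ell(\theta)=\theta$. Moreover, for all parameters, all sizes and every agent $i$,
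\begin{align}
\label{eq:bound}
\sum_{s\in T}\hat P_{is}\ \geq\ \prod_e(1-\Theta_e)\sum_{s\in T}P_{is},
\end{align}
where $e$ ranges over the weakened edges. For some parameters and sizes of total $\theta$, we have $c_T-\hat c_T>\theta/4$.
\item If some member has an echo chamber, then $\ell(\theta)=1$. Moreover, for every $\epsilon>0$, some parameters and sizes of total at most $\theta$ give $c_T>1-\epsilon$ and $\hat c_T<\epsilon$.
\end{enumerate}
\end{thm}

The upper bounds on the loss are proved in Appendix A and the lower bounds in Appendix B.

\begin{remark}
A small modification matters when the walk passes its relay many times. Many passes are possible in case 2 as well, because every edge lies on a loop. There, however, the walk must in effect descend to a level of $y$ at most $y(a)$ between consecutive passes. Frequent passes then force $y(d)-y(a)$ to be small, and the two effects balance.
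\end{remark}

The first consequence concerns redundancy.

\begin{cor}
\label{cor:red}
Let $\G$ be strongly connected. If for each $(a,b,d)\in\F$ some node lies on every path from $\mathcal{S}$ to $\{a,d\}$, then $\hat{\mathbf{c}}=\mathbf{c}$ for all parameters and sizes. Otherwise, for every $\theta\in(0,1)$, some parameters and sizes of total at most $\theta$ lower an entry of $\mathbf{c}$ by more than $\theta/4$.
\end{cor}
\begin{proof}
By Menger's theorem, such a node exists exactly when there are no disjoint paths from two stubborn agents to $a$ and $d$. This means that the modification has no split for any camp $\{s\}$. If this holds throughout $\F$, then no entry of $\mathbf{c}$ decreases by case 1. The entries sum to one, so none changes. Otherwise, case 2 or 3 applies to some camp $\{s\}$.
\end{proof}

Theorem 1 of \cite{ST} is the special case in which the separating node is their index node. Corollary \ref{cor:red} also shows that the worst-case change, when it is not zero, exceeds $\theta/4$ however large the network is.

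\begin{cor}
\label{cor:index}
Let $\G$ be strongly connected. Suppose that a node $m$ lies on every loop of $\G$ through a weakened edge and, for each $(a,b,d)\in\F$, on every path from a rival to $a$. Then $\ell(\theta)\leq\theta$.
\end{cor}
\begin{proof}
Every split $U$ omits $m$, so no weakened edge lies on a loop of $\G[U]$. Hence $\G_U^+=\G[U]$, and $U$ is not an echo chamber.
\end{proof}

These hypotheses hold in the situation where \cite[Theorem 2]{ST} asserts a decrease. That decrease is therefore at most a fraction $\theta$ of the agent's influence. Next, we ask how hard it is to tell which case of Theorem \ref{thm:main} applies.

\begin{thm}
\label{thm:np}
For strongly connected networks, deciding whether $\ell(\theta)=1$ is NP-complete. It remains NP-hard with two stubborn agents, one modification and the promise that $\ell(\theta)\in\{\theta,1\}$. If every edge is reciprocated (with no symmetry imposed on the weights), then $\ell(\theta)$ is computable in polynomial time for every camp and family.
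\end{thm}

The proof is in Appendix C.

\section{An illustrative example}
\label{sec:ex}
Let $\G$ consist of the loops $1\to3\to2\to1$ and $1\to4\to1$, with $\mathcal{S}=\{1,2\}$ and $T=\{1\}$. Consider $f_1=(3,1,4)$ and $f_2=(2,3,1)$.

Every path from $\mathcal{S}$ to $\{3,4\}$ contains node $1$, so $f_1$ alone is redundant. For $f_2$ alone, $\{1\}$ is a split. The only loop through $(1,3)$ contains node $2$, so there is no echo chamber and $\ell(\theta)=\theta$.

Now take $\F=\{f_1,f_2\}$ and $U=\{1,3,4\}$. The edge $(4,1)$ lies on a loop of $\G[U]$, so $(3,1)$ is added, which makes $(1,3)$ recurrent. Hence $U$ is an echo chamber for $f_2$, and $\ell(\theta)=1$.

To see the effect numerically, put $\beta_2=1/2$ and $\beta_1=w_{12}=\omega$. Let the sizes be $\theta_1,\theta_2$, and write $\gamma=(1-\theta_2)/(1-\theta_2/2)$. The steady-state equations give
\begin{align*}
\hat c_1=\frac{\omega\,(4+3\gamma)/8}{\omega+(1-\omega)\big[\omega(1-\frac{\gamma}{2})+(1-\omega)\theta_1(1-\gamma)\big]}.
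\end{align*}
For $\omega=10^{-4}$, the original influence is $c_1\approx0.583$. With size $0.1$ for each applied modification, it stays at $0.583$ under $f_1$, becomes $0.560$ under $f_2$, and falls to $0.016$ under both. So individually redundant modifications cannot safely be discarded when several modifications are planned together.

\section{CONCLUSIONS}
\label{sec:con}
In a strongly connected FJ network, the worst-case relative loss caused by a family of edge modifications of total size at most $\theta$ is $0$, $\theta$ or $1$. Splits and echo chambers decide which value occurs. The guarantee \eqref{eq:bound} holds for all parameters, whereas our matching constructions use very uneven weights and weak stubbornness. It remains to determine the worst case when the parameters are confined to given intervals.

\section*{APPENDIX A}
\noindent\textbf{Proof of Theorem \ref{thm:main}, upper bounds.}
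Fix the parameters and the sizes. For $u\in[0,1]$, let $U_u=\{i\in\mathcal{V}:y(i)>u\}$. The first lemma uses the monotone paths of \cite[Lemma 5]{LP}.

\begin{lemma}
\label{lem:level}
If $(a,b,d)\in\F$ and $y(a)\leq u<y(d)$, then $U_u$ is a split for $(a,b,d)$.
\end{lemma}
\begin{proof}
For a node $v$ of $\D$, let $Y$ be the set of nodes reached from $v$ by old paths along which $y$ does not decrease. Suppose $Y$ contains no source. At a maximiser of $y$ on $Y$, the value of $y$ is an average, with positive weights, over the old successors, and no successor has a larger value. So all these successors are maximisers in $Y$ too. The set of maximisers is thus closed under old arcs and contains a source, a contradiction.

Hence every node has an old path to a source along which $y$ does not decrease. In the same way, it has one along which $y$ does not increase. From an agent of $U_u$, the first path stays above $u\geq0$, so it ends at a source of $T$. From $a$, the second stays at or below $u<1$, so it ends at a rival's source. Reversing these paths and omitting relays and sources gives the required paths of $\G$.
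\end{proof}

If no split exists, Lemma \ref{lem:level} gives $y(a)\geq y(d)$ for every $(a,b,d)\in\F$. Then $y$ is a bounded submartingale along the modified walk, which is absorbed almost surely. Thus $\hat y\geq y$. Since zero sizes give zero loss, case 1 follows.

Now assume that no echo chamber exists. We prove \eqref{eq:bound} by a multiplicative analogue of Doob's upcrossing argument \cite{Doob}.

\textit{Step 1: a threshold for each edge.}
For a weakened edge $e=(d,b)$, let $\lambda_e$ be the least $u\in[0,1]$ such that $e$ is not recurrent in $U_u$. It exists because $U_1=\emptyset$ and $u\mapsto U_u$ is a right-continuous step function. By monotonicity, $e$ is recurrent in $U_u$ exactly when $u<\lambda_e$. We have
\begin{align}
\label{eq:lambda}
\lambda_e\leq y(d),\qquad \lambda_e\leq y(a)\ \text{ for all }(a,b,d)\in\F.
\end{align}
The first inequality holds since $d\notin U_{y(d)}$. If the second failed, then $y(a)<\lambda_e\leq y(d)$, and $U_{y(a)}$ would be an echo chamber by Lemma \ref{lem:level}.

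Define the \textit{height} of an old arc $v\to v'$ as $y(v')$, and the height of a new arc leaving $r_e$ as $\lambda_e$. By \eqref{eq:lambda}, every arc $v\to v'$ has height at most $y(v')$.

\begin{lemma}
\label{lem:dip}
Every closed walk in $\D$ that starts with the old arc leaving $r_e$ contains an arc of height at most $\lambda_e$.
\end{lemma}
\begin{proof}
Suppose all its heights exceed $u=\lambda_e$. Then all its agents lie in $U_u$. If it uses the new arc of $(a',b',d')$, then $\lambda_{(d',b')}>u$. So $(d',b')$ is recurrent in $U_u$, and $(a',b')$ belongs to $\G_{U_u}^+$. Reversing the closed walk and omitting the relays therefore gives a closed walk of $\G_{U_u}^+$ through $e$. Thus $e$ is recurrent in $U_u$, contrary to the definition of $\lambda_e$.
\end{proof}

\textit{Step 2: marks.}
Run the modified walk from agent $i$ and maintain a set $M$ of marked weakened edges, initially empty. At each step, perform two operations in order:
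\begin{enumerate}
\item if the arc taken is the old arc leaving $r_e$, mark $e$;
\item if the arc has height $\eta$, unmark every $e'$ with $\lambda_{e'}\geq\eta$.
\end{enumerate}
By Lemma \ref{lem:dip}, $e\notin M$ whenever the walk is at $r_e$.

\textit{Step 3: a submartingale.}
For $z\in[0,1]$, put
\begin{align}
\psi_M(z)=\int_0^z\ \prod_{e:\ e\notin M\text{ or }u<\lambda_e}(1-\Theta_e)\ du.
\end{align}
The integrand lies in $(0,1]$ and is nondecreasing in $u$. So $\psi_M$ is increasing and convex, and $\psi_M(z)\leq z$. When the walk is at $v$ with marks $M$, let $\Psi=\psi_M(y(v))$.

Consider a step of height $\eta$ into $v'$. Let $M^+$ and $M'$ be the marks after the first and the second operation. The second operation does not change the integrand on $[0,\eta)$. Hence the next value of $\Psi$ satisfies
\begin{align}
\label{eq:step}
\psi_{M'}(y(v'))\geq\psi_{M'}(\eta)=\psi_{M^+}(\eta).
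\end{align}

If $v$ is an agent, then $M^+=M$, and $\eta=y(v')$ has conditional mean $y(v)$. By \eqref{eq:step} and Jensen's inequality, the expected next value of $\Psi$ is at least $\psi_M(y(v))$.

If $v=r_e$ with $e=(d,b)$, then $e\notin M$ and $z:=y(r_e)=y(d)\geq\lambda_e$. Marking $e$ divides the integrand by $1-\Theta_e$ on $[\lambda_e,1]$, so
\begin{align*}
\psi_{M\cup\{e\}}(z)=\psi_M(\lambda_e)+\frac{\psi_M(z)-\psi_M(\lambda_e)}{1-\Theta_e}.
\end{align*}
By \eqref{eq:step}, the expected next value of $\Psi$ is at least
\begin{align*}
(1-\Theta_e)\,\psi_{M\cup\{e\}}(z)+\Theta_e\,\psi_M(\lambda_e)=\psi_M(z).
\end{align*}

Thus $\Psi$, stopped at absorption, is a bounded submartingale. Its final value is at most $1$ at a source of $T$ and is $0$ at any other source. Therefore
\begin{align*}
\hat y(i)\geq\psi_\emptyset(y(i))=y(i)\prod_e(1-\Theta_e),
\end{align*}
which is \eqref{eq:bound}. Since $\prod_e(1-\Theta_e)\geq1-\sum_f\theta_f$, averaging over $i$ gives $\ell(\theta)\leq\theta$. \hfill$\blacksquare$

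\section*{APPENDIX B}
\noindent\textbf{Proof of Theorem \ref{thm:main}, lower bounds.}
Choosing $(W,\beta)$ is the same as choosing positive transition probabilities on the arcs of $\D$ that leave agents. We may allow some of these to be zero, provided that both walks are still absorbed almost surely from every node. Indeed, the linear systems for $y$ and $\hat y$ are then nonsingular, so nearby positive probabilities give arbitrarily close values of $c_T$ and $\hat c_T$.

Each construction acts on a set $K$ of nodes. The next lemma, an application of Doob's $h$-transform \cite{Doob}, makes the rest of the network follow $K$.

\begin{lemma}
\label{lem:funnel}
Let $K,X_1,X_0$ be disjoint sets of nodes of $\D$, where $K$ is nonempty and contains no source. Suppose each node of $X_1$ has an old path inside $X_1$ to a source of $T$, and each node of $X_0$ has an old path inside $X_0$ to a rival's source. For every $\epsilon\in(0,1)$, there are positive probabilities on the arcs leaving the agents outside $K$ such that the original walk, stopped on $K$, satisfies:
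\begin{itemize}
\item[(a)] from every non-source node, it reaches $K$ with probability at least $1-\epsilon$;
\item[(b)] from every node of $X_1$ (respectively $X_0$), it reaches a source with positive probability, and given this event, the source belongs to $T$ (respectively to a rival) with probability at least $1-\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
At each agent of $X_1\cup X_0$, put almost all probability on the first arc of a shortest path of the assumed kind. Keep every arc leaving an agent outside $K$ positive. This gives transition probabilities $\pi$ that satisfy (b).

Let $k(v)$ be the probability of reaching $K$ from $v$. Strong connectivity gives $k(v)>0$ at every non-source node. For $\mu\in(0,1)$, the function $h=k+\mu(1-k)$ equals $1$ on $K$, equals $\mu$ on the sources, and is harmonic for $\pi$ elsewhere. Hence
\begin{align*}
\pi^*(v,v')=\pi(v,v')\,h(v')/h(v)
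\end{align*}
are transition probabilities with the same support. In particular, a relay still takes its old arc with probability one.

Every trajectory from $v$ to a source has its probability multiplied by the same factor $\mu/h(v)$, so (b) is preserved. The probability of reaching $K$ becomes $k(v)/h(v)$, which tends to $1$ as $\mu\to0$.
\end{proof}

Below, every modification of positive size has its relay in $K$. So Lemma \ref{lem:funnel} applies to both walks.

\subsection*{Case 3: an echo chamber exists}
Let $U$ be an echo chamber for $f=(a,b,d)$, and write $r=r_{(d,b)}$. Define a subgraph $\D_U$ of $\D$ as follows. Its nodes are the agents of $U$ and the relays of the weakened edges of $\G[U]$. Its arcs are all old arcs between these nodes, together with the new arcs of those $(a',b',d')\in\F$ with $a'\in U$ and $(d',b')$ recurrent in $U$. By Definition \ref{def:rec}, the old arc leaving the relay of a recurrent edge lies on a cycle of $\D_U$.

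Let $K$ be the strongly connected component of $r$ in $\D_U$. It contains $b$ and $d$. Every relay in $K$ has its old successor in $K$. Indeed, the relay lies on a cycle of $\D_U$. Either this cycle uses its old arc, or it uses one of its new arcs, in which case its edge is recurrent.

Let $X_1$ consist of the sources of $T$ and the nodes outside $K$ that are reachable from $K$ in $\D_U$. The latter cannot reach $K$ in $\D_U$. As $U$ is a split, every node of $\D_U$ has an old path within $\D_U$ to a member of $T$, and from there an arc to its source. If this path starts in $X_1$, it stays in $X_1$. Let $X_0$ be the node set of an old path from $a$ to a rival's source whose agents avoid $U$. Apply Lemma \ref{lem:funnel} to $K,X_1,X_0$.

Give positive sizes, of total at most $\theta$, to $f$ and to the modifications whose new arcs belong to $\D_U$ and have both ends in $K$. All other sizes are zero. Call the old arcs from $K$ to $X_1$ \textit{exits}; they all leave agents. At each agent of $K$, give a small probability $\zeta$ to each exit, and divide the rest equally among the arcs that stay in $K$. All other arcs from that agent get probability zero.

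For $\zeta>0$, the original walk can reach an exit from every node of $K$, so it is absorbed almost surely. Its last step out of $K$ is an exit. Conditioning on this step and using (b) gives $y\geq1-\epsilon$ on $K$, however small $\zeta$ is.

Next, consider the modified walk at $\zeta=0$. The set $K$ is strongly connected by arcs of positive probability, and the only such arc leaving $K$ is $r\to a$. So this walk is absorbed almost surely, and (b) gives $\hat y\leq\epsilon$ on $K$. By continuity, $\hat y\leq2\epsilon$ on $K$ for small $\zeta>0$.

By (a) and \eqref{eq:rep}, $c_T\geq(1-\epsilon)^2$ and $\hat c_T\leq3\epsilon$. Since $\epsilon$ is arbitrary, case 3 follows.

\subsection*{Case 2: a split exists, but no echo chamber}
Let $f=(a,b,d)$ have a split, and write $r=r_{(d,b)}$. Give $f$ size $\theta$ and all other modifications size zero. We show that, for any $z>0$ and $\delta>0$, some parameters give
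\begin{align}
\label{eq:odds}
c_T\geq\frac{z}{1+z}-\delta,\qquad
\hat c_T\leq\frac{(1-\theta)z}{1+(1-\theta)z}+\delta.
\end{align}

\textit{Step 1: the set $K$.}
The split gives disjoint old paths in $\D$: a path $R$ from $d$ to a source of $T$, and a path $Q$ from $a$ to a rival's source. Neither contains $r$, whose only old successor is $d$. Take an old path from $d$ to $r$. Let $p$ be its last node on $R$, and let $J$ be its part from $p$ to $r$. The arc $r\to d$, the subpath $R[d,p]$ and $J$ form a cycle $C$.

The path $J$ meets $Q$, since otherwise the agents of $R\cup J$ would form an echo chamber for $f$. Let $q$ be the last node along $Q$ that lies on $J$, and put $K=C\cup Q[a,q]$. Let $X_1$ be the part of $R$ after $p$, and $X_0$ the part of $Q$ after $q$. These three sets are disjoint, and we apply Lemma \ref{lem:funnel} to them.

Write $p^+$ and $q^+$ for the first nodes of $X_1$ and $X_0$. Let $\rho_1,\rho_0>0$ be the respective probabilities of absorption from these nodes before reaching $K$.

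\textit{Step 2: the probabilities in $K$.}
Fix $\xi\in(0,1)$. Each node of $Q[a,q]$ other than $q$ follows $Q$, with one exception: if it lies on $C$ and has a different successor there, it follows $C$ with probability $\xi$ and $Q$ with probability $1-\xi$. All other nodes of $K$ follow $C$, apart from the new arc at $r$. Finally, divert probability $\kappa\zeta$ at $p$ to $p^+$, and probability $\zeta$ at $q$ to $q^+$. Here $\kappa>0$ is chosen below and $\zeta$ is small.

Every node that has been given two old successors is an agent, so these choices are allowed. For small $\zeta>0$, both walks are absorbed almost surely.

\textit{Step 3: excursions.}
An \textit{excursion} starts at $r$ and lasts until the walk returns to $r$ or is absorbed. Let $N_p(\zeta)$ and $N_q(\zeta)$ be the expected numbers of visits to $p$ and $q$ in an excursion of the original walk, and use hats for the modified walk. At $\zeta=0$, the walk from any node of $K$ reaches $r$ almost surely. So these four quantities are finite and continuous at $\zeta=0$.

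At $\zeta=0$, an excursion can enter $R[d,p]$ only through $r\to d$. Thus $N_p(0)=1$ and $\hat N_p(0)=1-\theta$. From $p$, the walk follows $J$ until it meets $Q[a,q]$. From any node of $Q[a,q]$, including $a$, it follows $Q$ to $q$ with probability at least $(1-\xi)^n$. So an excursion of either walk reaches $q$ with at least this probability. From $q$ until the return to $r$, the two walks have the same law. Hence
\begin{align*}
\hat N_q(0)\geq(1-\xi)^nN_q(0)>0.
\end{align*}

For $\zeta>0$, an excursion of the original walk is absorbed after leaving $K$ for the last time at $p$ with probability $\kappa\zeta\rho_1N_p(\zeta)$. The corresponding probability for $q$ is $\zeta\rho_0N_q(\zeta)$. The walk starts afresh at each return to $r$. So the odds that the walk from $r$ finally leaves $K$ at $p$ rather than at $q$ tend, as $\zeta\to0$, to
\begin{align*}
\frac{\kappa\rho_1N_p(0)}{\rho_0N_q(0)}.
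\end{align*}
Choose $\kappa$ to make this equal to $z$. The limiting odds for the modified walk are then at most $z(1-\theta)/(1-\xi)^n$.

By (b), $y(r)$ and $\hat y(r)$ are within $\epsilon$ of the respective probabilities of finally leaving at $p$. By (a), either walk from any agent reaches $r$ with probability at least $1-\epsilon-o(1)$ as $\zeta\to0$. Taking first $\epsilon$ and $\xi$ small, and then $\zeta$ small, proves \eqref{eq:odds}.

\textit{Step 4: conclusion.}
Letting $\delta\to0$ and then $z\to0$ in \eqref{eq:odds} gives $\ell(\theta)\geq\theta$. With $z=(1-\theta)^{-1/2}$ instead, \eqref{eq:odds} gives
\begin{align*}
c_T-\hat c_T\geq\frac{\theta}{(1+\sqrt{1-\theta})^2}-2\delta,
\end{align*}
which exceeds $\theta/4$ for small $\delta$. \hfill$\blacksquare$

\section*{APPENDIX C}
\noindent\textbf{Proof of Theorem \ref{thm:np}.}
An echo chamber can be verified in polynomial time, so the problem is in NP by Theorem \ref{thm:main}. For hardness we use, as does \cite{LP}, the following NP-complete problem \cite{FHW}. Given a digraph $H$ and distinct nodes $u_1,v_1,u_2,v_2$, are there disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$? We may assume that $u_2$ reaches $v_2$ in $H$.

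Add four nodes $s,t,a,b$ and the edges
\begin{align*}
(s,b),\quad(b,u_1),\quad(v_1,s),\quad(t,u_2),\quad(v_2,a).
\end{align*}
Also add $(i,t)$ for all $i\neq t$, and $(a,i)$ for all $i\notin\{a,b\}$. The resulting network is strongly connected. Put $\mathcal{S}=\{s,t\}$, $T=\{s\}$ and $\F=\{(a,b,s)\}$. The set $\{s\}$ is a split, so $\ell(\theta)\in\{\theta,1\}$.

An echo chamber contains a loop through $(s,b)$ that is disjoint from some path from $t$ to $a$. The loop avoids $t$ and $a$, so it contains a path of $H$ from $u_1$ to $v_1$. The path from $t$ avoids $s$ and $b$, so it contains a path of $H$ from $u_2$ to $v_2$. Conversely, given two such disjoint paths in $H$, the nodes of the first, together with $s$ and $b$, form an echo chamber. This proves hardness.

Now let every edge be reciprocated. The two disjoint paths problem in undirected graphs is solvable in polynomial time \cite{Shiloach}. So we can test each $(a,b,d)\in\F$ for a split by trying all $s\in T$ and all rivals $t$.

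Every weakened edge with both ends in $U$ lies on a loop of length two in $\G[U]$. Hence an echo chamber is just a split that contains $b$. Contract $b$ and $d$ to a single node $v$ in the underlying undirected graph. Such a split exists exactly when, for some $s\in T$ and some rival $t$, the contracted graph has disjoint paths from (the images of) $s$ to $v$ and $t$ to $a$. This again takes polynomially many disjoint paths tests. \hfill$\blacksquare$

\end{document}
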